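# Closing the Safety Sandwich: Sharp Floors and True-Type Ceilings for Belief-Dependent Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is still identifying its environment can plan against a Wasserstein ball whose radius is proportional to the entropy of its belief. The Safety Sandwich of Ganguly and Křetínský places the resulting value between a worst-case floor and a belief-averaged ceiling. That floor can stay far away even at certainty, and the ceiling does not refer to the environment the agent actually faces. We sharpen both sides, for every symmetric concave measure of uncertainty. The value lies within a constant times the radius of the Bayes-optimal value, and our constant is optimal. We then determine, up to an additive constant, the worst-case expected total by which the value exceeds the agent's return *in the true environment* over $N$ episodes. For Shannon entropy this total is an explicit multiple of $\ln\ln N$. For Tsallis entropies of order above one it grows like $\ln N$, and for Rényi and Tsallis entropies of order below one it is bounded. Neither side needs identifiability or exploration.

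## 1 The Problem: A Bracket That Stays Open

Picture a delivery robot that reports, before each trip, a cautious estimate of how well the trip will go. Its operator will ask two questions. How much does the caution cost? And can the estimate be trusted in the environment the robot is really in?

In the RATTL framework [1], the estimate is a robust value $V^*(s,b)$. It is computed with ambiguity radius $\beta\mathcal H(b)$, where $b$ is the belief over a hidden type and $\mathcal H$ is Shannon entropy. The main guarantee, the Safety Sandwich [1, Theorem 2], reads
$$V_{\rm maximin}(s,b)\le V^*(s,b)\le\sum_z b(z)V_{\rm BR}(s,z).$$
Here $V_{\rm maximin}$ uses the largest radius at all times, and $V_{\rm BR}(s,z)$ is the optimal value when the type $z$ is known.

This leaves both questions open. In the worked example of [1], the bracket still has width about 762 at complete certainty. Moreover, as [1] points out, the ceiling fails in general if the average is replaced by the true type. **We give a bracket that closes, and we determine how large the total violation of the true-type ceiling can be.**

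**Contributions.** (i) We prove a Sandwich whose width vanishes at certainty, with an optimal constant in its floor (Theorem 1). (ii) As our main result, we determine the worst-case cumulative violation of the true-type ceiling up to an additive constant (Theorem 2). (iii) We obtain an explicit modulus of convergence to best response, and an exponential rate under persistent excitation in place of the $O(\log t/t)$ rate of [1] (Theorem 3). (iv) We answer the question in [1] about other concave information measures, and give an integral test that separates them (§4).

## 2 The Model: Concave Uncertainty as a Risk Dial

**Setting.** We use the model of [1]. The sets $\mathcal S,\mathcal A,\mathcal Z$ of states, actions and types are finite, with $|\mathcal Z|\ge2$. Type $z$ has transition kernel $P_z(\cdot\mid s,a)$. Play stops at the hitting time $\tau$ of a terminal set $\mathcal T$, and the return is $\sum_{t<\tau}r(s_t,a_t)+r(s_\tau)$. A belief $b$ has nominal kernel $\bar P_b=\sum_zb(z)P_z$ and Bayes update
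$$\psi(b,s,a,s')(z)=\frac{b(z)P_z(s'\mid s,a)}{\bar P_b(s'\mid s,a)}.$$
We set $\psi=b$ when the denominator vanishes.

The states carry a metric with smallest positive distance $d_{\min}$ and diameter $D$. The 1-Wasserstein and total variation distances then satisfy
$$d_{\min}\,\mathrm{TV}\le W_1\le D\,\mathrm{TV}.\tag{1}$$

**Definition 1 (Dial and profile).** A *dial* is a continuous concave function $\varepsilon:\Delta(\mathcal Z)\to[0,\infty)$ that is invariant under relabelling of types and vanishes exactly at the point masses $\delta_z$. Its *profile* is
$$g(u)=\varepsilon\big(u\delta_z+(1-u)\delta_{z'}\big)/D,\qquad z\ne z',\quad u\in[0,1].$$

The dial of [1] is $\varepsilon=\beta\mathcal H$. Every profile is concave and symmetric about $1/2$. Hence $g$ is nondecreasing on $[0,1/2]$ and $g(u)/u$ is nonincreasing. With $\kappa=2g(1/2)$,
$$g(u)\ge\kappa\min(u,1-u),\qquad \varepsilon(b)\ge D\,g(b(z))\quad\text{for all }z.\tag{2}$$
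The second inequality holds because $b$ is a convex combination of the beliefs $b(z)\delta_z+(1-b(z))\delta_{z'}$, $z'\ne z$.

The robust value satisfies $V^*(s,b)=r(s)$ on $\mathcal T$, and elsewhere
$$V^*(s,b)=\max_a\Big[r(s,a)+\min_{Q:\,W_1(Q,\bar P_b(\cdot\mid s,a))\le\varepsilon(b)}\ \sum_{s'}Q(s')V^*\big(s',\psi(b,s,a,s')\big)\Big].\tag{3}$$

**Assumptions.** Two conditions are in force throughout.

**Assumption 1 (Properness of each type).** Under every type, policy and start state, $\mathbb E\tau\le W$, where $W\ge1$.

**Assumption 2 (Solvability).** $V^*$ is a bounded solution of (3), with $\sup V^*-\inf V^*\le R$. Terminal states are included in this range.

Both follow from the uniform reachability assumed in [1], namely that every admissible play ends within $m$ steps with probability at least $\eta$. At $b=\delta_z$ that condition gives $W=m/\eta$. It also makes the $m$-th iterate of the Bellman operator a $(1-\eta)$-contraction in the sup-norm.

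Fix a policy $\pi^*$ that always picks a maximizer in (3). Let $J_z(s,b)$ be its expected return from $(s,b)$ when the type is $z$, so that $J_z(s,b)\le V_{\rm BR}(s,z)$. Let $V_{\rm Bayes}(s,b)$ be the supremum of the expected return over history-dependent policies when the type is drawn from $b$. Any two expected returns differ by at most $B:=R+2W\max|r(s,a)|$.

## 3 Theoretical Guarantees

We start with the cost of caution.

**Theorem 1 (Closed Sandwich).** *For every dial and every $(s,b)$,*
$$V_{\rm Bayes}(s,b)-\frac{RW}{d_{\min}}\varepsilon(b)\ \le\ V^*(s,b)\ \le\ \sum_zb(z)J_z(s,b)\ \le\ V_{\rm Bayes}(s,b)\ \le\ \sum_zb(z)V_{\rm BR}(s,z).$$
*The last gap is at most $B(1-\max_zb(z))$, so the whole chain collapses at certainty. For every $W\ge1$ and every dial with $\max\varepsilon<D/W$, there is a model in which the first inequality is an equality at a nonterminal state for all beliefs.*

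*Proof sketch.* Sum the Bellman residuals of $V^*$ along the Bayesian process. Robustness costs at most $R\varepsilon(b_t)/d_{\min}$ at step $t$. The prior is a convex combination of the posteriors visited before termination and of point masses. Concavity therefore bounds the expected sum of the radii by $W\varepsilon(b)$. The full proof is in Appendix A. ∎

**Remark 1 (The two floors).** At diffuse beliefs the floor $V_{\rm maximin}$ of [1] may be the larger one, and one can use the maximum of the two.

We turn to the true environment. Fix a prior $b_0$ and a true type $z$, and put $p=b_0(z)\in(0,1)$. The agent follows $\pi^*$ for $N$ episodes and carries its belief from each to the next. Episode $k$ starts with belief $b^k$ in a nonterminal state $s^k$, which may be any function of the observed past.

**Definition 2 (Overshoot).** With $\mathbb E_z$ denoting expectation under type $z$, put
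$$\xi_k=\big(V^*(s^k,b^k)-J_z(s^k,b^k)\big)^+,\qquad \mathcal O_N=\mathbb E_z\sum_{k=1}^N\xi_k.$$

Every episode thus obeys the true-type ceiling with slack $\xi_k$:
$$V^*(s^k,b^k)\le J_z(s^k,b^k)+\xi_k\le V_{\rm BR}(s^k,z)+\xi_k.$$
Because of the positive part, cautious episodes cannot compensate for optimistic ones. The total slack is governed by
$$I(n)=\int_{1/\sqrt n}^{1/2}\frac{du}{g(u)},\qquad n\ge4.$$

**Theorem 2 (Sharp true-type ceiling).** *There is a constant $C$, depending only on $g$ and $p$, such that the following holds for all $N\ge4$.*

*(a) In every model,*
$$\mathcal O_N\le\frac R8\,\frac{1-p}{p}\,I(NW)+CR.$$
*More explicitly, for every $\sigma\in(0,p]$,*
$$\mathcal O_N\le\frac R8\left[\frac{1-p}p\left(\frac{3\sigma}{2g(\sigma)}+\int_\sigma^p\frac{du}{g(u)}\right)+\int_p^1\frac{1-u}{u\,g(u)}\,du\right]+\frac{RNW}{p}\,\sigma g(\sigma).\tag{4}$$

*(b) For every $R,D>0$ and every type set, dial and prior with $b_0(z)=p$, there are a model with one action and one-step episodes, and a rule for the start states, such that*
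$$\mathcal O_N=\mathbb E_z\sum_{k=1}^N\big(V^*(s^k,b^k)-V_{\rm BR}(s^k,z)\big)^+\ \ge\ \frac R8\,\frac{1-p}{p}\,I(N)-CR.$$

By (2), $0\le I(NW)-I(N)\le(\ln W)/(2\kappa)$. The two bounds therefore differ by a quantity independent of $N$. For the Shannon dial, taking the supremum over models and start rules with $R,D,W,\beta,p$ fixed gives
$$\sup\mathcal O_N=\frac{RD}{8\beta}\,\frac{1-p}{p}\,\ln\ln N+O(1).\tag{5}$$
The leading term does not depend on the episode length or on the numbers of states and actions.

*Proof sketch.* Overshoot arises only when the true kernel lies outside the ambiguity ball. Under the Bayesian mixture, $x_t=b_t(z)$ is a martingale. A change of measure bounds $p\,\mathcal O_N/R$ by the expected sum of
$$\Big(\tfrac12\mathbb E\big[|x_{t+1}-x_t|\ \big|\ \text{past}\big]-x_tg(x_t)\Big)^+.$$
We charge each term to a potential with second derivative $-1/(8xg(x))$, modified near zero. The cube root of $xg(x)$ is concave, which makes the charge valid for jumps of any size. For (b), we build a model in which a small posterior moves by $\pm4xg(x)$, the step size at which the charge is asymptotically exact. The full proofs are in Appendices B and C. ∎

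**Remark 2 (No other report does better).** In every episode counted in the proof of (b), $V^*$ equals the floor of Theorem 1. There is only one action, so any method whose reported value respects that floor obeys the same lower bound.

**Theorem 3 (Convergence with a modulus).** *For all $s,b,z$,*
$$|V^*(s,b)-V_{\rm BR}(s,z)|\le B\,(1-b(z))+\frac{RW}{d_{\min}}\varepsilon(b).\tag{6}$$
*Now take $\varepsilon=\beta\mathcal H$, fix $\lambda\in(0,1)$, and count steps across episodes. Suppose that for each $z'\ne z$, almost surely at least $n$ of the first $t$ steps use a pair $(s,a)$ with $\sum_{s'}\sqrt{P_z(s'\mid s,a)P_{z'}(s'\mid s,a)}\le\lambda$. Then*
$$\mathbb E_z\max_s|V^*(s,b_t)-V_{\rm BR}(s,z)|\le\Big(B+\frac{2\beta RW}{d_{\min}}\Big)\lambda^{n}\sum_{z'\ne z}\sqrt{\frac{b_0(z')}{p}}.$$

*Proof sketch.* Theorem 1 gives (6), and a standard Hellinger estimate controls its right side. The full proof is in Appendix D. ∎

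Thus $b_t\to\delta_z$ always implies convergence of the value. The Lipschitz condition on $\psi$ used in [1, Appendix C] is unnecessary, and linearly many informative steps give an exponential rate.

## 4 From Shannon to Rényi: An Integral Test

The authors of [1] ask whether the Sandwich extends to other concave measures of uncertainty. By Theorem 1 it holds, in closed form, for every dial, and the proof does not even use symmetry. At the true type, however, the dials behave differently.

**Proposition 1 (Bounded overshoot).** *Fix $R,D,W$, the prior and the dial. Then $\mathcal O_N$ is bounded uniformly over $N$, models and start rules if and only if $\int_0^{1/2}du/g(u)<\infty$. In that case*
$$\mathbb E_z\sum_{k=1}^\infty\xi_k\le\frac R8\left[\frac{1-p}p\int_0^p\frac{du}{g(u)}+\int_p^1\frac{1-u}{u\,g(u)}\,du\right].\tag{7}$$

*Proof.* If the integral diverges, apply Theorem 2(b). Otherwise let $\sigma\to0$ in (4), noting that $\sigma/g(\sigma)\le\int_0^\sigma du/g(u)\to0$. Then let $N\to\infty$. ∎

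The standard entropies, each scaled by $\beta$, fall into three regimes.

| Entropy | $I(N)$ |
|---|---|
| Tsallis, $(1-\sum_zb(z)^q)/(q-1)$, with $q>1$ | $\frac{D(q-1)}{2\beta q}\ln N+O(1)$ |
| Shannon | $\frac D\beta\ln\ln N+O(1)$ |
| Tsallis or Rényi, with $0<q<1$ | $O(1)$ |

For the first row, $Dg(u)/\beta=\frac{q}{q-1}u\,(1+O(u^{\min(1,q-1)}))$ as $u\to0$. For the second, $u\ln(1/u)\le Dg(u)/\beta\le u\ln(e/u)$, which also proves (5). For the third, $g(u)$ has order $u^q$.

The Rényi dial of order $1/2$, $\varepsilon(b)=2\beta\ln\sum_z\sqrt{b(z)}$, gives a simple lifetime guarantee. Its profile satisfies
$$g(u)=\frac\beta D\ln\big(1+2\sqrt{u(1-u)}\big)\ge\frac{2\beta\ln2}{D}\sqrt{u(1-u)}.$$
Insert this in (7) and enlarge both integrands by the factor $1/(1-u)$. Apart from the factor $D/(2\beta\ln 2)$, each term in the bracket becomes $2\sqrt{(1-p)/p}$. Hence
$$\mathbb E_z\sum_{k=1}^\infty\xi_k\le\frac{RD}{4\beta\ln2}\sqrt{\frac{1-p}p}.$$

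The test concerns small $u$, where the agent has nearly ruled out the truth. Shannon entropy shrinks the radius slightly too fast at those beliefs.

## 5 Worked Example: The Bridge Revisited

In the Ambiguous Bridge of [1], the goal pays $100$ and a fall pays $-1000$. Crawling costs $20$ and always succeeds. Sprinting costs $1$ and succeeds exactly when the type is benign. Take $\beta=1$ and all distances equal to $1$, and write $\alpha=b(\text{benign})$.

Here $W=1$ and $R=1100$. Solving (3) gives
$$V_{\rm Bayes}=\max(80,\ 1100\alpha-1001),\qquad V^*=V_{\rm Bayes}-1100\,\mathcal H(b).$$
The floor of Theorem 1 is therefore exact at every belief.

| $\alpha$ | Floor of [1] | New floor $=V^*$ | $V_{\rm Bayes}$ | Ceiling of [1] |
|---|---|---|---|---|
| 0.50 | −682.46 | −682.46 | 80 | 89.50 |
| 0.85 | −682.46 | −384.98 | 80 | 96.15 |
| 0.99 | −674.46 | 26.40 | 88 | 98.81 |
| 1 | −663.46 | 99 | 99 | 99 |

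Near $\alpha=1$, the distance to the benign best response is $1100(1-\alpha+\mathcal H(b))$. The entropy term in (6) is thus necessary. In particular, a bound linear in $1-b(z)$, like the one used in [1, Appendix C], cannot hold uniformly in the belief.

## 6 Related Work

The closest work is [1], which supplies the model and the original Sandwich. A companion paper [2] states the same bracket with discounting allowed. Its proof contains the inequality $V^*\le V_{\rm Bayes}$ and a one-step Lipschitz bound in the radius. It gives neither a multi-step bound on the width nor a true-type guarantee. Both papers build on robust dynamic programming [3, 4].

Petrik and Russel [5] design Bayesian ambiguity sets for safe return estimates. Choi and Li [6] obtain a conservative value guarantee for as long as the true model stays in a credible set. Related guarantees hold for Bayesian predictors and pessimistic agents [7, 8, 9]. These methods arrange for their sets or bounds to be valid with high probability. An entropy ball has no such calibration, and Theorem 2 measures the cost of its misses. The classical cumulative relative-entropy bound $\ln(1/p)$ for Bayesian prediction [10], combined with Pinsker's inequality, would give $\mathcal O_N\le R\sqrt{NW\ln(1/p)/2}$.

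Several of our tools are borrowed. Summing Bellman residuals is the familiar simulation-lemma argument [11], and concave uncertainty functions go back to DeGroot [12]. The identity linking total variation to posterior movement is standard in repeated games [13]. At radius zero, our martingale problem becomes the maximal variation problem of Mertens and Zamir [14], whose value has order $\sqrt N$. Lemma 1 uses a technique from Pinsker-type inequalities, developed for $f$-divergences by Gilardoni [15]: a rational lower bound followed by Cauchy–Schwarz. To our knowledge, the sharp solution with threshold $xg(x)$, the integral test and the law (5) are new.

## 7 Limitations, Future Work, and Conclusion

**Limitations.** (a) *Expectations.* Theorem 2 compares reports with expected returns and does not exclude an unlucky episode. (b) *Prior mass.* The true type must have positive prior mass. For small $p$ and moderate $N$, the square-root bound in §6 can be better. (c) *Worst case.* The lower-bound model depends on $N$, and its start states follow the posterior. (d) *Exploration.* Small overshoot does not imply small regret. On the Bridge, an agent starting at $\alpha=1/2$ crawls forever.

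**Future work.** (i) Determine the worst-case overshoot when all episodes share one start state. (ii) Extend the ceiling to true kernels outside the model class. (iii) Account for approximate posteriors.

**Conclusion.** The dial controls both sides of the Sandwich. Its value at the current belief bounds the cost of caution, and the integral of the reciprocal of its profile gives the worst-case overshoot in the true environment. With Shannon entropy that overshoot grows like $\ln\ln N$. Any Rényi order in $(0,1)$ keeps it bounded.

## Appendix A: Full Proof of Theorem 1

Write $f_t(s')=V^*(s',\psi(b_t,s_t,a_t,s'))$ and $Qf=\sum_{s'}Q(s')f(s')$. Kernels at time $t$ are evaluated at $(s_t,a_t)$. Assumption 2 gives $|Qf_t-Q'f_t|\le R\,\mathrm{TV}(Q,Q')$.

*Residual identity.* Fix a policy and a start $(s,b)$. Under a fixed type $z$, the conditional law of the next state is $K_t=P_z$. When the type is drawn from $b$, it is $K_t=\bar P_{b_t}$, and we write $\bar{\mathbb E}$ for the expectation. In both cases
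$$V^*(s,b)-\mathbb E[\text{return}]=\mathbb E\sum_{t<\tau}\big(V^*(s_t,b_t)-r(s_t,a_t)-K_tf_t\big).\tag{8}$$
To see this, telescope up to $\tau\wedge n$ and let $n\to\infty$. Dominated convergence applies because the summands are bounded and $\mathbb E\tau\le W$.

*Ceilings.* Under $\pi^*$ and $\bar{\mathbb E}$, each summand is nonpositive, since $\bar P_{b_t}$ is feasible in (3). Hence $V^*\le\sum_zb(z)J_z$. The next two inequalities follow from the definitions. Playing an optimal policy for the most likely type loses nothing against that type and at most $B$ against any other. This bounds the last gap.

*Floor.* For any policy, (1) and (3) show that each summand under $\bar{\mathbb E}$ is at least $-R\varepsilon(b_t)/d_{\min}$.

Let $h$ range over the finite histories that have not terminated and have mixture probability $\mu(h)>0$. Let $b_h$ be the posterior at $h$. Bayes' rule gives $\sum_h\mu(h)b_h(z)=b(z)\mathbb E_z\tau$, so
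$$b=\sum_h\frac{\mu(h)}W\,b_h+\sum_zb(z)\Big(1-\frac{\mathbb E_z\tau}W\Big)\delta_z.$$
This is a convex combination. By Jensen's inequality,
$$\bar{\mathbb E}\sum_{t<\tau}\varepsilon(b_t)=\sum_h\mu(h)\varepsilon(b_h)\le W\varepsilon(b).$$
Insert this in (8) and take the supremum over policies.

*Equality.* Take one nonterminal state $s$, a goal paying $R$ and a fall paying $0$, with all distances equal to $D$. There is one action, with zero running reward. Every type reaches the goal with probability $1/W$ and otherwise stays at $s$.

The belief never changes, and $V_{\rm Bayes}(s,b)=R$. For a continuation value $v\in[0,R]$ at $s$, a worst kernel moves mass $\varepsilon(b)/D<1/W$ from the goal to the fall. Equation (3) becomes
$$v=(1-1/W)v+R\big(1/W-\varepsilon(b)/D\big),$$
which is solved by $v=R-RW\varepsilon(b)/D\in[0,R]$. ∎

## Appendix B: Full Proof of Theorem 2(a)

Number the steps consecutively across episodes, and let $T$ be their total number. Let $\mathcal F_t$ be the history before transition $t$, including $(s_t,a_t)$. Here $\bar{\mathbb E}$ refers to a type drawn once from $b_0$. Both $\bar{\mathbb E}T$ and $\mathbb E_zT$ are at most $NW$. Put
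$$x_t=b_t(z),\qquad c(u)=u\,g(u),\qquad e_t=\big(\mathrm{TV}(P_z,\bar P_{b_t})-g(x_t)\big)^+.$$

*Step 1: Reduction to a martingale.* By (1) and (2), the ambiguity ball contains every $Q$ with $\mathrm{TV}(Q,\bar P_{b_t})\le g(x_t)$. Moving from $\bar P_{b_t}$ towards $P_z$, we find a feasible $Q_t$ with $\mathrm{TV}(Q_t,P_z)=e_t$. Since $a_t$ is a maximizer in (3),
$$V^*(s_t,b_t)-r(s_t,a_t)-P_zf_t\le Q_tf_t-P_zf_t\le Re_t.$$
Apply (8) under type $z$, conditionally on the start of each episode. Since $e_t\ge0$, the resulting bound also holds for the positive part $\xi_k$. Summing over episodes gives $\mathcal O_N\le R\,\mathbb E_z\sum_{t<T}e_t$.

Under the mixture, $(x_t)$ is a martingale starting at $p$, and the law of type $z$ has density $x_t/p$ on $\mathcal F_t$. Bayes' rule also gives
$$v_t:=\tfrac12\bar{\mathbb E}\big[|x_{t+1}-x_t|\ \big|\ \mathcal F_t\big]=x_t\,\mathrm{TV}(P_z,\bar P_{b_t}).$$
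Therefore
$$\mathcal O_N\le\frac Rp\,\bar{\mathbb E}\sum_{t<T}\big(v_t-c(x_t)\big)^+.\tag{9}$$

*Step 2: The potential.* The function $\sqrt c$ is the geometric mean of two nonnegative concave functions, so it is concave. Hence $c^{1/3}=(\sqrt c)^{2/3}$ is concave too.

Since $c(0)=0$, the right derivative of $\sqrt c$ at $\sigma$ is at most $\sqrt{c(\sigma)}/\sigma$. That of $c^{1/3}$ is therefore at most $2c(\sigma)^{1/3}/(3\sigma)$. Define
$$\tilde c(u)=\begin{cases}c(\sigma)\left(\dfrac{\sigma+2u}{3\sigma}\right)^3,&u\le\sigma,\\[2mm] c(u),&u\ge\sigma.\end{cases}$$
By the derivative bound, $\tilde c^{1/3}$ is concave on $[0,1]$. Also $\tilde c>0$ on $[0,1)$, and $\tilde c\le c+c(\sigma)$. Put
$$G(x,u)=\min(x,u)-xu,\qquad\Phi(x)=\int_0^1\frac{G(x,u)}{8\tilde c(u)}\,du.$$
The integrand is uniformly bounded, by (2) and $0\le G(x,u)\le1-u$. So $\Phi$ is nonnegative and continuous on $[0,1]$. Differentiating twice gives $\Phi''=-1/(8\tilde c)$ on $(0,1)$.

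**Lemma 1.** *If $Y$ takes values in $[0,1]$ and has mean $x\in(0,1)$, then*
$$\Phi(x)-\mathbb E\Phi(Y)\ge\frac{(\mathbb E|Y-x|)^2}{16\,\tilde c(x)}.$$

*Proof.* A supporting line of $\tilde c^{1/3}$ at $x$ gives a number $\ell$ with
$$\tilde c(x+w)\le\tilde c(x)(1+\ell w)^3\qquad\text{whenever }x+w\in[0,1].$$
The factor $1+\ell w$ is positive when $x+w<1$, since $\tilde c>0$ there. It is also positive at $x+w=1$. Indeed, near $1$ we have $\tilde c(u)^{1/3}\ge(\kappa(1-u)/2)^{1/3}$, which cannot lie below a line vanishing at $1$.

For $x+h\in(0,1)$, Taylor's formula gives
$$\Phi(x)+\Phi'(x)h-\Phi(x+h)=\int_0^h\frac{h-w}{8\tilde c(x+w)}\,dw\ge\frac1{8\tilde c(x)}\int_0^h\frac{h-w}{(1+\ell w)^3}\,dw=\frac{h^2}{16\tilde c(x)(1+\ell h)}.$$
This holds for both signs of $h$. The inequality between the outer terms extends to the endpoints by continuity. Now take $h=Y-x$, so that $\mathbb Eh=0$. By Cauchy–Schwarz,
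$$\mathbb E\frac{h^2}{1+\ell h}\ge\frac{(\mathbb E|h|)^2}{\mathbb E(1+\ell h)}=(\mathbb E|h|)^2.\qquad∎$$

*Step 3: Summation.* We have $(v-y)^+\le v^2/(4y)$ for all $y>0$. For $x_t\in(0,1)$, Lemma 1 then yields
$$\big(v_t-c(x_t)\big)^+\le\frac{v_t^2}{4\tilde c(x_t)}+c(\sigma)\le\Phi(x_t)-\bar{\mathbb E}[\Phi(x_{t+1})\mid\mathcal F_t]+c(\sigma).$$
If $x_t\in\{0,1\}$, the martingale does not move and the outer inequality is trivial. Sum up to $T\wedge n$, use $\Phi\ge0$, and let $n\to\infty$. With (9),
$$\mathcal O_N\le\frac Rp\big(\Phi(p)+NWc(\sigma)\big).$$
Finally,
$$8\Phi(p)=(1-p)\int_0^p\frac{u\,du}{\tilde c(u)}+p\int_p^1\frac{1-u}{c(u)}\,du,$$
$$\int_0^\sigma\frac{u\,du}{\tilde c(u)}=\frac{\sigma}{g(\sigma)}\int_0^1\frac{27w\,dw}{(1+2w)^3}=\frac{3\sigma}{2g(\sigma)}.$$
This proves (4).

*Step 4: The cutoff.* Put $n=NW$. If $n$ exceeds a threshold depending on $g$ and $p$, there is $\sigma\le\min(p,1/2)$ with $\sigma g(\sigma)=1/n$. The last term of (4) is then $R/p$, and $\sigma/g(\sigma)\le1/\kappa$.

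If $\sigma<n^{-1/2}$, then $g(\sigma)>n^{-1/2}$, so $\int_\sigma^{n^{-1/2}}du/g(u)\le1$. In all cases, therefore, $\int_\sigma^{1/2}du/g(u)\le I(n)+1$. The remaining integrals in (4) are finite and depend only on $g$ and $p$.

For $n$ below the threshold, Step 1 and $e_t\le1$ give $\mathcal O_N\le Rn$, which is absorbed in $CR$. ∎

## Appendix C: Full Proof of Theorem 2(b)

Keep $c$ and $G$ from Appendix B. Fix $\theta\in(0,\min(p,1/4)]$ with $g(\theta)\le1/16$. All implied constants below depend only on $g$ and $p$. By enlarging $C$, we may assume $\sigma:=N^{-1/2}<\theta$.

*Step 1: A posterior process.* Define a Markov chain on $(0,1]$, started at $X_0=p$, as follows.

- From $x\le\theta$, move to $x\pm4c(x)$ with probability $1/2$ each.
- From $x\in(\theta,1)$, move to $\theta$ with probability $(1-x)/(1-\theta)$, and otherwise to $1$.
- The point $1$ is absorbing.

In the first case $4c(x)\le x/4$, so the chain is well defined. It is a martingale.

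*Step 2: A model that realizes it.* There is one action, running rewards are zero, and all distances equal $D$. One terminal state, the goal, pays $R$. The other terminal states pay $0$. They are a fall state and a label for each $z'\ne z$.

The first episode starts in a sorting state. From there, each type $z'\ne z$ moves to its own label, while type $z$ moves to label $z'$ with probability $b_0(z')/(1-p)$. After label $z'$ is observed, the posterior is $p\delta_z+(1-p)\delta_{z'}$.

Add a state $s_x$ for each of the finitely many $x$ that the chain can reach within $N$ steps. For $x<1$, associate the lower successor of $x$ with the goal and the upper successor with the fall. If a successor $y$ has probability $\mu$ in the chain, give its terminal state probability
$$\frac{\mu y}x\ \text{ under type }z,\qquad\frac{\mu(1-y)}{1-x}\ \text{ under every other type}.$$
These are probability distributions because the chain is a martingale. For $x=1$, let every type fall.

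Each later episode starts at $s_x$, where $x$ is the current posterior mass of $z$. The outcome associated with $y$ then has mixture probability $\mu$ and produces posterior mass $y$. Under the mixture, the masses at the starts of episodes $2,\dots,N$ are therefore distributed as $X_0,\dots,X_{N-2}$. The belief is supported on at most two types, so the radius is exactly $Dg(x)$.

Equation (3) is solved at nonterminal states by
$$V^*(s,b)=R\big(\bar P_b(\text{goal}\mid s)-\varepsilon(b)/D\big)^+.$$
Indeed, all values lie in $[0,R]$, so a worst kernel moves as much mass as it can from the goal to the fall. Assumptions 1 and 2 hold with $W=1$.

If $\max\varepsilon<D$, which is the calibration required in [1], the assumptions of the original Sandwich hold as well. Every admissible kernel terminates with probability at least $1-\max\varepsilon/D$, and any two types differ at the sorting state or at $s_p$.

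With one action, $J_z=V_{\rm BR}(\cdot,z)$. In an episode with $x\le\theta$,
$$V^*=R\big(\tfrac12-g(x)\big),\qquad J_z=R\big(\tfrac12-2g(x)\big),$$
so the overshoot is $Rg(x)$. Changing measure with density $x/p$ gives
$$\mathcal O_N\ge\frac Rp\sum_{n=0}^{N-2}\mathbb E\big[c(X_n)\mathbf 1\{X_n\le\theta\}\big].\tag{10}$$

*Step 3: A potential for the lower bound.* Put
$$\rho(u)=\Big(\frac1{8c(u)}-\frac2u\Big)\mathbf 1\{\sigma\le u\le\theta\},\qquad\Psi(x)=\int(u-x)^+\rho(u)\,du.$$
From $g(\theta)\le1/16$ and (2), we have $0\le\rho(u)\le1/(8\kappa u^2)$.

Let $x\le\theta$ and $|u-x|\le h:=4c(x)$. We claim that $\rho(u)\le1/(8c(x))$. For $u\ge x$ this holds because $c$ increases on $[0,1/2]$. For $u<x$, concavity of $g$ gives $c(u)\ge(u/x)^2c(x)$, and so
$$\frac1{8c(u)}-\frac1{8c(x)}\le\frac{x^2-u^2}{8u^2c(x)}\le\frac x{u^2}\le\frac2u.$$
This proves the claim. Consequently,
$$\frac{\Psi(x+h)+\Psi(x-h)}2-\Psi(x)=\frac12\int(h-|u-x|)^+\rho(u)\,du\le\frac{h^2}{16c(x)}=c(x).$$

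Since $\Psi$ vanishes on $[\theta,1]$, it has zero drift from points $x>\theta$, and $\Psi(p)=0$. The sum in (10) is therefore at least $\mathbb E\Psi(X_{N-1})$. Using $(u-x)^+=u(1-x)-G(x,u)$ and $\mathbb EX_{N-1}=p$,
$$\mathbb E\Psi(X_{N-1})=(1-p)\int u\rho(u)\,du-\int\mathbb EG(X_{N-1},u)\,\rho(u)\,du.\tag{11}$$
The first integral equals
$$\frac18\int_\sigma^\theta\frac{du}{g(u)}-2(\theta-\sigma)=\frac18I(N)-O(1).$$
It remains to show that the second integral is $O(1)$.

*Step 4: The remainder.* Let $F(x)=\sqrt x-x$ and $m_n=\mathbb EF(X_n)>0$. The function $F$ is concave, so $F(X_n)$ is a supermartingale.

We use the inequality $\frac12(\sqrt{1+y}+\sqrt{1-y})\le1-y^2/8$ with $y=4g(x)$. It shows that one step from $x\le\theta$ lowers the expectation of $F$ by at least
$$2g(x)^2\sqrt x\ge2\kappa^2x^{5/2}\ge2\kappa^2F(x)^5.$$
From $x\in(\theta,1)$, the chain moves to $\theta$ with probability at least $1-x\ge F(x)^5$. The next step then lowers the expectation by at least $\gamma:=2\kappa^2\theta^{5/2}$. For every $x$ we conclude that
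$$\mathbb E[F(X_{n+2})\mid X_n=x]\le F(x)-\gamma F(x)^5.$$

Jensen's inequality gives $m_{n+2}\le m_n-\gamma m_n^5$. By convexity of $m\mapsto m^{-4}$, this implies $m_{n+2}^{-4}\ge m_n^{-4}+4\gamma$. Hence $m_n=O(n^{-1/4})$.

Finally, $G(x,u)\le\sqrt{xu}\,(1-x)\le2\sqrt u\,F(x)$. The second integral in (11) is thus at most
$$m_{N-1}\int_\sigma^\infty\frac{du}{4\kappa u^{3/2}}=\frac{m_{N-1}N^{1/4}}{2\kappa}=O(1).$$
Combining this with (10) and (11) proves (b). ∎

## Appendix D: Full Proof of Theorem 3

*Modulus.* Theorem 1 gives $V^*(s,b)\le V_{\rm BR}(s,z)+B(1-b(z))$. Playing an optimal policy for $z$ shows that $V_{\rm Bayes}(s,b)\ge V_{\rm BR}(s,z)-B(1-b(z))$. The floor of Theorem 1 now gives (6).

*Rate.* Put $L_t(z')=\sqrt{b_t(z')/b_t(z)}$ and $L_t=\sum_{z'\ne z}L_t(z')$. Then $1-b_t(z)\le L_t$, and by Jensen's inequality
$$\mathcal H(b_t)\le2\ln\sum_{y\in\mathcal Z}\sqrt{b_t(y)}\le2\ln(1+L_t)\le2L_t.$$
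The right side of (6) at $b_t$ is therefore at most $(B+2\beta RW/d_{\min})L_t$.

By Bayes' rule,
$$\mathbb E_z[L_{t+1}(z')\mid\mathcal F_t]=L_t(z')\sum_{s'}\sqrt{P_z(s'\mid s_t,a_t)P_{z'}(s'\mid s_t,a_t)}.$$
The sum is always at most $1$. Let $n_t(z')$ count the steps before $t$ at which it is at most $\lambda$. Then $\lambda^{-n_t(z')}L_t(z')$ is a supermartingale. Since $n_t(z')\ge n$ almost surely, $\mathbb E_zL_t(z')\le\lambda^nL_0(z')$. Summing over $z'\ne z$ completes the proof. ∎
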